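# Sign Bit is Not Enough for Speedup: Tight Convergence Rates for Multi-hop All-reduce with Global Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

Marsit trains a model on $M$ workers with one bit per coordinate per hop. It combines a randomized bit-wise operator, a global compensation mechanism, and a full-precision synchronization every $K$ rounds. Its published guarantee is vacuous once the full-precision rounds are removed. We ask how much of its speedup is due to the sign bits. For smooth non-convex objectives with bounded gradients and Gaussian noise, we determine its worst-case rate under the best constant stepsizes, up to absolute constants, for every $M$, $K$ and horizon $T$. With sign bits alone, the rate is $\Theta(T^{-1/2})$ for odd $M$ and $\Theta(T^{-1/2}+(M^2T)^{-1/3})$ for even $M$. The method therefore converges, but additional workers give no speedup, and two workers are polynomially slower than one. As $M$ grows, linear speedup holds exactly when $K=O(\sqrt{T/M})$, and in that range it also holds with the sign rounds switched off.

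## 1 Introduction

Data-parallel training usually sums gradients by multi-hop all-reduce, where each worker adds its contribution to a message and passes it on. Sign compression fits this pattern poorly, because a sum of signs no longer fits in one bit.

Wu et al. [1] address the problem with Marsit. A randomized operator $\odot$ merges two sign bits into one without bias. Since no worker knows its share of the result, all workers subtract the same global update from their compensation vectors. These vectors are averaged in full precision every $K$ rounds.

The guarantee in [1] is $O(1/\sqrt{MT}+K^2/T)$, which gives linear speedup for $K=O((T/M)^{1/4})$. However, the experiments in [1] also run the method with $K=\infty$, and only that version communicates through sign bits alone. This leaves open whether the sign bits suffice for convergence, and whether they let $M$ workers outperform one.

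We answer both questions. The contributions are the following.

- We prove matching upper and lower bounds for Marsit for all $M$, $T$ and $K$. The lower bounds cover every pair of constant stepsizes. They give the sharp threshold $K\asymp\sqrt{T/M}$ for linear speedup and show that the rate depends on the parity of $M$.
- We prove that Marsit converges without full-precision rounds under any noise of bounded variance. The rate is $O(T^{-1/3})$, which is tight for two workers.
- We determine the rate when $\odot$ is replaced by an exact majority vote. Even then, sign bits alone give no speedup until $M$ reaches $T^{1/4}$.

## 2 Related Works

**signSGD.** Majority-vote signSGD is due to Bernstein et al. [2]. Chen et al. [3] relate the vote to the median of the current gradients, and Tao et al. [4] prove tight lower bounds for signSGD. In Marsit the relevant median is taken over accumulated gradients, so its errors are strongly correlated in time.

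**Error compensation.** In standard error feedback, a worker subtracts its own transmitted message from its residual [5, 6]. Jin et al. [7] combine a sign vote with a residual at the server, Xie et al. [8] reset residuals periodically, and Berg Thomsen et al. [9] give tight analyses of distributed error feedback. The usual argument bounds each residual through contraction of the compressor. It does not apply to global compensation, where differences between residuals are never corrected in a sign round. We know of no analysis of this mechanism beyond [1].

**Medians of random walks.** Harris [10] showed that a tagged particle among colliding Brownian particles has variance of order $\sqrt n$ after time $n$. Swanson [11] found the same local behavior for the scaled median of $M$ Brownian motions as $M\to\infty$. We need two-sided estimates at finite $M$ and prove them in Appendix A. Conditioning on the median and counting crossings, as we do there, is an idea from [11].

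## 3 Motivation

**Objectives.** The workers minimize a common function $F:\mathbb R^D\to\mathbb R$. This is the identical-data setting for which global compensation was designed. In round $t=1,\dots,T$, worker $m$ forms
$$u_t^{(m)}=c_t^{(m)}+\eta\big(\nabla F(x_t)+\xi_t^{(m)}\big),\qquad c_1^{(m)}=0,$$
where $\xi_t^{(m)}$ is gradient noise. With local stepsize $\eta>0$ and global stepsize $\gamma\ge0$, Marsit performs
$$
\begin{aligned}
K\nmid t:&\quad x_{t+1}=x_t-\gamma s_t, & c_{t+1}^{(m)}&=u_t^{(m)}-\gamma s_t,\\
K\mid t:&\quad x_{t+1}=x_t-\tfrac1M\textstyle\sum_m u_t^{(m)}, & c_{t+1}^{(m)}&=0 .
\end{aligned}
$$
Here $s_t$ is the $\odot$-aggregate of the vectors $\operatorname{sgn}u_t^{(m)}$, with $\operatorname{sgn}0=1$. The $m$-th worker on the route overwrites the incoming bit with its own with probability $1/m$. This is reservoir sampling, so each coordinate of $s_t$ is the sign of a uniformly selected worker.

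We take $1\le K\le T$. The choice $K=T$ produces the same $x_1,\dots,x_T$ as $K=\infty$.

### 3.1 Why Does a Median Appear?

Call a block of $K$ rounds ending in a full-precision round an *epoch*. Fix a coordinate and an epoch, and number the rounds of that epoch from 1. Let $h_t$ be that coordinate of $\nabla F(x_t)$, and define
$$a=\frac\gamma\eta,\qquad w_t^{(m)}=-\sum_{r\le t}\xi_r^{(m)},\qquad p_t=\sum_{r\le t}h_r+\frac{x_t-x_1}{\eta}.\tag{1}$$
Then $u_t^{(m)}=\eta(p_t-w_t^{(m)})$. If $\psi_t$ denotes the mean of $s_t$ over the selection of the worker, we get
$$p_{t+1}=p_t+h_{t+1}-as_t,\qquad \psi_t=\frac2M\,\#\{m:w_t^{(m)}\le p_t\}-1.\tag{2}$$
Thus $p_t$ is pushed toward the median of $M$ random walks.

### 3.2 Why Is the Median Not Enough?

This subsection is heuristic. The median of $M$ Gaussian walks has variance of the same order as their mean, but its increments are larger. Over $n\le K$ rounds in the middle of an epoch, the mean moves with variance $n/M$. The median moves with variance of order
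$$V(n)=\min\{n,\ \sqrt{Kn}/M\}.\tag{3}$$

There are two further errors. First, for large $M$ the restoring force in (2) has slope about $K^{-1/2}$, so sampling one worker leaves $p_t$ with variance about $\sqrt K$. Second, for even $M$ the force vanishes between the two middle walks, on an interval of squared length about $K/M^2$.

Gradient descent with $\eta=1/n$ responds over about $n$ rounds. A perturbation of variance $v$ should therefore cost $n/T+v/n^2$. Optimizing $n$ for the three errors gives the three rates in (4) below.

## 4 Theoretical Guarantees

We normalize per coordinate, so that the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

**Assumption 1.** The problem satisfies the following conditions.

1. **Smoothness:** $\nabla F$ is 1-Lipschitz, and $F(x_1)-\inf F\le D$.
2. **Bounded gradient:** $\|\nabla F(x)\|_\infty\le1$ for all $x$.
3. **Bounded variance:** Given the past, $\xi_t^{(1)},\dots,\xi_t^{(M)}$ are independent and centered, and each coordinate has variance at most 1.

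**Assumption 2 (Gaussian noise).** The vectors $\xi_t^{(m)}$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma_{ii}\le1$.

Define
$$\mathrm{Err}=\frac1{DT}\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|_2^2,\qquad R(M,T,K)=\inf_{\eta,\gamma}\ \sup\ \mathrm{Err},$$
where the supremum is over $D$-dimensional problems satisfying both assumptions. Put
$$R_{\rm med}=\min\Big\{\frac1{\sqrt T},\frac{K^{1/5}}{M^{2/5}T^{3/5}}\Big\},\quad R_{\rm samp}=\frac{K^{1/6}}{T^{2/3}},\quad R_{\rm tie}=\mathbf 1_{\{M\text{ even}\}}\Big(\frac K{M^2T^2}\Big)^{1/3}.\tag{4}$$

**Theorem 1.** For all $D\ge2$, $M\ge1$ and $1\le K\le T$,
$$R(M,T,K)\asymp\frac1{\sqrt{MT}}+\min\Big\{\frac KT,\ R_{\rm med}+R_{\rm samp}+R_{\rm tie}\Big\}.$$

**Remark.** The branch $K/T$ is attained at $\gamma=0$, where Marsit is minibatch SGD with batch size $MK$. That upper bound is standard. The second branch and the lower bound are the new statements.

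**Theorem 2.** Under Assumption 1 alone, there are stepsizes depending only on $M,T,K$ for which
$$\mathrm{Err}\lesssim\frac1{\sqrt{MT}}+\min\Big\{\frac KT,\Big(\frac K{T^2}\Big)^{1/3}\Big\}.$$

**Remark.** By Theorem 1, this is tight for $M=2$ and every $K$.

**Theorem 3.** Let $D\ge2$, let $M$ be odd, and replace $\odot$ by coordinate-wise majority vote. Then
$$R(M,T,K)\asymp\frac1{\sqrt{MT}}+\min\Big\{\frac KT,\ R_{\rm med}+T^{-2/3}\Big\}.$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 5 Results and Analysis

**Performance with sign bits alone.** Setting $K=T$ gives the following tight rates.

| Aggregation | Rate without full-precision rounds |
|---|---|
| $\odot$, odd $M$ | $T^{-1/2}$ |
| $\odot$, even $M$ | $T^{-1/2}+(M^2T)^{-1/3}$ |
| Majority vote, odd $M$ | $T^{-2/3}+\min\{T^{-1/2},(MT)^{-2/5}\}$ |

For even $M\ll T^{1/4}$, excluding one worker improves the order of convergence. The last row shows that global compensation loses linear speedup even with an exact vote.

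**Communication efficiency.** Let $K_0=\sqrt{T/M}$. Theorem 1 implies
$$1+\min\{\sqrt M,\ (K/K_0)^{1/5}\}\ \lesssim\ \sqrt{MT}\,R(M,T,K)\ \lesssim\ 1+K/K_0 .$$
As $M\to\infty$, linear speedup therefore holds if and only if $K=O(K_0)$. This period is the square of the one allowed by the bound stated in [1]. Throughout this range, $\gamma=0$ is already order-optimal. The sign bits help at longer periods, where they replace the term $K/T$ by a smaller one.

**Scope.** These are worst-case results for Marsit-driven SGD with constant stepsizes, the algorithm analyzed in [1]. They do not cover the momentum and Adam variants used in its experiments. Our upper bounds assume a common objective and bounded gradients, which the convergence theorem in [1] does not require. The upper bounds in Theorems 1 and 3 also use Gaussian noise.

## 6 Conclusion

Global compensation makes Marsit follow the median of the workers' accumulated gradients. The motion of this median, the sampling noise of $\odot$, and ties among an even number of workers together determine the convergence rate. In the worst case, sign bits suffice for convergence, while the speedup from additional workers depends on the full-precision rounds.

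## A Proof for the Order Statistics

Throughout the appendices,
$$k=\lfloor M/2\rfloor+1,\qquad k'=M+1-k,\qquad J=\lfloor M/4\rfloor .$$
Thus $k-k'$ is 1 for even $M$ and 0 for odd $M$. Let $Q_1(t)\le\dots\le Q_M(t)$ be the ordered values of $w_t^{(m)}$, with $w_0=0$, and put $N_t=Q_k(t)$. Every statement about rank $k+j$ has a mirror image for rank $k'-j$. For scalar random variables, $\|\cdot\|_q$ is the $L^q$ norm. The letter $C$ denotes absolute constants.

Let $X$ be standard normal in $\mathbb R^M$, with order statistics $X_{(i)}$. We use the standard bounds
$$\mathbb EX_{(k)}^2\lesssim1/M,\qquad \|X_{(k+j)}\|_6\lesssim1\quad(0\le j\le J).$$

**Lemma 1.**

(a) There is a constant $C_0$ such that, for every $\lambda\ge1$, the variable $\Gamma=\max_{0\le j\le J}(X_{(k+j)}-X_{(k)}-C_0\lambda j/M)$ satisfies $\|\Gamma\|_2\lesssim1/(\lambda M)$.

(b) If $1\le i<M$ and $|i-M/2|\le2$, then $\|X_{(i+1)}-X_{(i)}\|_2\lesssim1/M$.

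(c) Let the pairs $(X_m,Y_m)$ be i.i.d., where $Y_m$ has density at most $1/2$; the choice $Y=X$ is allowed. Let $m^*$ be the index of $X_{(k)}$. Then $\nu_\delta=\#\{m\ne m^*:|Y_m-X_{(k)}|\le\delta\}$ has mean at most $2M\delta$.

*Proof.* (a) We use Rényi's representation [12], as in [13]. Let $U(x)=-\log\mathbb P(X_1>x)$. Then
$$U(X_{(i+1)})-U(X_{(i)})=\frac{e_i}{M-i},$$
where the $e_i$ are independent standard exponentials. We have $U'\gtrsim1$ on $[-1,\infty)$, and $M-i\ge M/4$ for $i<k+J$.

On the event $X_{(k)}\ge-1$, the difference $X_{(k+j)}-X_{(k)}$ is therefore at most $C_0/(2M)$ times a sum of $j$ exponentials, for a suitable $C_0$. That sum exceeds $2\lambda j+u$ with probability at most $2^je^{-\lambda j-u/2}$. Summing over $j\ge1$ shows that this event contributes $O(e^{-\lambda}/M^2)$ to $\mathbb E\Gamma^2$.

The complementary event has probability exponentially small in $M$. If $\varrho$ is the sample range, then $0\le\Gamma\le\varrho$, and $\Gamma>0$ requires $\varrho>C_0\lambda/M$. Hence $\Gamma^2\lesssim\varrho^4M^2/\lambda^2$, and Cauchy–Schwarz finishes the proof.

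(b) Apply the same argument with one exponential, bounding the spacing by $\varrho$ when $X_{(i)}<-1$.

(c) Assume $M\ge2$. If $m^*=1$, then $X_1$ has rank $k-1$ or $k$ after $X_2$ is deleted. This event has probability at most $2/(M-1)$, and $Y_2$ is independent of the remaining sample. Thus $\mathbb E\nu_\delta\le M(M-1)\cdot\frac2{M-1}\cdot\delta$. ∎

**Lemma 2.** Let the walks $w^{(m)}$ have independent standard normal steps.

(a) Let $\Lambda_t=\max_{j\in I}(Q_{k+j}(t)-o_j)$, where $\emptyset\ne I\subseteq\{0,\dots,J\}$ and the $o_j$ are constants. The oscillation of $\Lambda$ over any $n$ consecutive steps has $L^6$ norm $O(\sqrt n)$.

(b) If $1\le n\le t\le K$, then $\mathbb E(N_t-N_{t-n})^2\lesssim V(n)$.

(c) If $t\ge K/4$ and $1\le n\le t$, then $|N_{t+n}-N_t|\gtrsim\sqrt{V(n)}$ with probability at least $1/2$.

By scaling, (a) and (b) also hold for any step variance at most 1.

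*Proof.* (a) Write $w_t=\sqrt t\,X$ and $w_{t-n}=\sqrt{t-n}\,Y$. Here $Y=X\cos\vartheta+Z\sin\vartheta$, with $Z$ an independent standard normal vector and $\sin\vartheta=\sqrt{n/t}$. We have $\Lambda_t=f(w_t)$ for a 1-Lipschitz function $f$.

Along the rotation from $X$ to $Y$, the velocity is standard normal and independent of the position. This is the Maurey–Pisier argument [14], and it gives
$$\|f(\sqrt tX)-f(\sqrt tY)\|_6\lesssim\sqrt t\,\vartheta\lesssim\sqrt n .$$
Also,
$$|f(\sqrt tY)-f(\sqrt{t-n}\,Y)|\le\sqrt n\max\{|Y_{(k)}|,|Y_{(k+J)}|\}.$$
Hence $\|\Lambda_t-\Lambda_{t-n}\|_6\lesssim\sqrt n$. Dyadic chaining bounds the norm of the oscillation by $C\sum_{2^l\le n}(n/2^l)^{1/6}2^{l/2}\lesssim\sqrt n$.

(b) Part (a) gives the bound $O(n)$, which suffices for $M\le2$. Let $M\ge3$. The gradient of $X\mapsto X_{(k)}$ is the coordinate vector of $m^*$. The Gaussian covariance identity therefore gives
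$$\mathbb E(X_{(k)}-Y_{(k)})^2=2\int_{\cos\vartheta}^1\pi_r\,dr,$$
where $\pi_r$ is the probability that the same index has rank $k$ in two samples with correlation $r$.

Index 1 has this property when its two values fall into central spacings of the other $M-1$ values in their respective samples. Their joint density is $O((1-r^2)^{-1/2})$. By Lemma 1(b) and Cauchy–Schwarz,
$$\pi_r\lesssim M\cdot M^{-2}(1-r^2)^{-1/2}.$$
The integral is thus $O(\vartheta/M)$, and
$$\mathbb E(N_t-N_{t-n})^2\lesssim t\vartheta/M+n\,\mathbb EY_{(k)}^2\lesssim\sqrt{Kn}/M .$$

(c) Now put $X=w_t/\sqrt t$ and $Y=w_{t+n}/\sqrt t=X+\vartheta Z$, with $\vartheta=\sqrt{n/t}\le1$. Let $\ell=X_{(k)}$, and let $E$ be the event $|Y_{(k)}-\ell|\le\delta$. Fix a large constant $C_1$.

Suppose $M\vartheta\le C_1$. The event $E$ requires $|\vartheta Z_{m^*}|\le\delta$ or $\nu_\delta\ge1$. So $\mathbb P(E)\le\delta/\vartheta+2M\delta\le1/2$ for $\delta=\vartheta/(2+4C_1)$.

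Suppose $M\vartheta>C_1$. Let $S=\#\{m\ne m^*:Y_m<\ell\}$. On $E$ we have $|S-(k-1)|\le\nu_\delta$. Condition on $\ell\in[-1,1]$, on $m^*$, and on the set of indices below $\ell$. Then $S$ is a sum of independent indicators. Each of the $k-1$ lower points crosses $\ell$ with probability $\gtrsim\vartheta$ and at most $1/2$. Thus $S$ has variance $\gtrsim M\vartheta$, so its atoms are $O((M\vartheta)^{-1/2})$. Since $\mathbb P(\nu_\delta>16M\delta)\le1/8$ and $\mathbb P(|\ell|>1)\lesssim1/M$,
$$\mathbb P(E)\le\frac CM+\frac18+\frac{C(1+M\delta)}{\sqrt{M\vartheta}}.$$
This is at most $1/2$ when $\delta$ is a small multiple of $\sqrt{\vartheta/M}$.

In both cases $t\delta^2\gtrsim V(n)$. ∎

## B Proof for the Upper Bounds

Let $\mathrm{Av}$ denote expectation followed by averaging over coordinates and over $t\le T$. Thus $\mathrm{Err}=\mathrm{Av}\,h_t^2$. When rounds are numbered globally, $p_t$ and $N_t$ refer to the epoch containing $t$.

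Let $B_t$ be the sum of $\frac1M\sum_mw_K^{(m)}$ over the epochs completed before round $t$. By (1) and the full-precision update,
$$x_t=x_1-\eta\sum_{r<t}h_r+\eta(B_t+p_t-h_t).\tag{5}$$
The epoch contributions to $B$ are orthogonal and have variance at most $K/M$. With $B_t=0$ for $t\le0$, each appears in $B_t-B_{t-l}$ for at most $l$ values of $t$. Therefore
$$\mathrm{Av}(B_t-B_{t-l})^2\le l/M.\tag{6}$$

### B.1 Descent and tracking

The next lemma is a smoothed form of the usual auxiliary-sequence argument [1, 5]. A related device for correlated noise appears in [15].

**Lemma 3.** Let $\eta=1/n$ for an integer $n\ge4$. Write $B_t+p_t-h_t=P_t+z_t$ in any way, and set $P_t=0$ for $t\le0$. Then
$$\mathrm{Err}\lesssim\frac nT+\frac1{n^2}\Big(\max_{l\le n}\mathrm{Av}(P_t-P_{t-l})^2+\mathrm{Av}\,z_t^2\Big).$$

*Proof.* In vector notation, put
$$\bar P_t=\frac1n\sum_{l=1}^nP_{t-l},\qquad y_t=x_1-\eta\sum_{r<t}\nabla F(x_r)+\eta\bar P_t.$$
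Then $y_1=x_1$ and $x_t-y_t=\eta(P_t-\bar P_t+z_t)$. Moreover,
$$y_{t+1}-y_t=-\eta\nabla F(x_t)+\eta^2(P_t-P_{t-n}).$$
Smoothness and Young's inequality give
$$F(y_{t+1})\le F(y_t)-\frac\eta2\|\nabla F(x_t)\|^2+C\eta\big(\|x_t-y_t\|^2+\eta^2\|P_t-P_{t-n}\|^2\big).$$
Sum over $t$ and apply Jensen's inequality to $P_t-\bar P_t$. ∎

Within an epoch, define
$$d_t=s_t-\psi_t,\qquad h_t^*=\max_{0\le r<t}\frac1{t-r}\sum_{r<l\le t}|h_l|\le1.$$
The $d_t$ are bounded martingale differences. The Hardy–Littlewood maximal inequality gives $\mathrm{Av}(h_t^*)^2\lesssim\mathrm{Err}$.

The following pathwise bound uses the last-passage argument of queueing theory.

**Lemma 4.** Fix a round $t$ of an epoch. Let $q_0\ge0$, $q_1,\dots,q_t$, $\alpha\in[0,1]$ and $\beta>0$ be possibly random. Suppose $a\alpha\ge h_t^*+\beta$, and suppose $p_r>q_r$ implies $\psi_r\ge\alpha$ for $1\le r<t$. Then
$$p_t\le2a+\max_{0\le r\le t}\Big\{q_r+a\Big|\sum_{r<l<t}d_l\Big|-\beta(t-r)\Big\}.$$
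The mirror statement bounds $p_t$ from below.

*Proof.* Set $p_0=s_0=0$, and let $r\le t$ be the last index with $p_r\le q_r$. The claim is immediate if $r=t$. Otherwise (2) gives
$$p_t\le q_r+(t-r)h_t^*+a-a\alpha(t-r-1)+a\Big|\sum_{r<l<t}d_l\Big|.\qquad∎$$

**Lemma 5.** Suppose $Y_0=0$ and $\|\max_{l\le n}|Y_l|\|_6\le L\sqrt n$ for all $n$. For a constant $0<\beta\le L$,
$$\Big\|\sup_{l\ge0}\,(|Y_l|-\beta l)\Big\|_2\lesssim L^2/\beta .$$

*Proof.* Let $n_0=\lceil L^2/\beta^2\rceil$. The indices $l\le n_0$ contribute $O(L^4/\beta^2)$ to the second moment. Since $(y-\beta n)_+^2\le y^6/(\beta n)^4$ for $y\ge0$, the block $(n,2n]$ contributes $O(L^6/(\beta^4n))$. Sum over $n=2^in_0$. ∎

By Burkholder's inequality, the sums of $d_l$ in Lemma 4, indexed by $t-r$, satisfy the hypothesis of Lemma 5 with $L=O(1)$.

### B.2 Bounded variance (Theorem 2)

Take $P=B$ in Lemma 3. By (6),
$$\mathrm{Err}\lesssim\frac nT+\frac1{Mn}+\frac{\mathrm{Av}(p_t-h_t)^2}{n^2}.$$

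If $\gamma=0$, then $\mathrm{Av}(p_t-h_t)^2\le K^2\,\mathrm{Err}$. Taking $n=\lceil CK+\sqrt{T/M}\rceil$ absorbs this term and gives $\mathrm{Err}\lesssim(MT)^{-1/2}+K/T$. This proves the first branch in all three theorems.

For the second branch take $a=4$, $\alpha=1/2$ and $\beta=1$. Let every $q_r$ equal
$$q=2\max_{l\le t}\Big(\frac1M\sum_m(w_l^{(m)})^2\Big)^{1/2}.$$
At most $M/4$ walks exceed $q$ in absolute value, so Lemma 4 and its mirror image apply. Doob's inequality gives $\mathbb Eq^2\lesssim K$, and Lemma 5 then gives $\mathbb Ep_t^2\lesssim K$. Taking $n=\lceil\sqrt{T/M}+4(KT)^{1/3}\rceil$ proves Theorem 2. ∎

### B.3 Gaussian noise (Theorems 1 and 3)

Take $P=B+N$. If $t$ and $t-l$ lie in the same epoch, Lemma 2(b) applies. There are at most $2lT/K$ other values of $t$, and for these $\mathbb E(N_t-N_{t-l})^2\lesssim K/M$. Lemma 3 becomes
$$\mathrm{Err}\lesssim\frac nT+\frac1{Mn}+\frac{V(n)+1+\mathrm{Av}(p_t-N_t)^2}{n^2}.\tag{7}$$

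For Theorem 1, choose
$$\mu=\min\{M,K^{1/4}\},\qquad\lambda=K^{1/4}/\mu,\qquad a=8\lambda,\qquad\beta=\lambda/\mu .$$
Fix $t$, and let $j\ge0$ be the least integer with
$$\frac{j+1}M\ge\frac{h_t^*+\beta}a=\frac{h_t^*}{8\lambda}+\frac1{8\mu}.$$
The right side is at most $1/4$, so $j\le J$. Since $p_r>Q_{k+j}(r)$ implies $\psi_r\ge(2j+1)/M$, Lemma 4 applies with $q_r=Q_{k+j}(r)$ and $\alpha=(j+1)/M$.

We claim that
$$\lambda\sqrt K\,j/M\le\sqrt K\,h_t^*+K^{1/4}.\tag{8}$$
This is clear for $j=0$. For $j\ge1$, minimality gives $j/M<h_t^*/(8\lambda)+1/(8\mu)$. If $\mu=M$, it follows that $j/M\le h_t^*/(7\lambda)$. Otherwise $\lambda=1$ and $\mu=K^{1/4}$. Both cases give (8).

Define
$$\Lambda_r=\max_{0\le i\le J}\big(Q_{k+i}(r)-C_0\lambda\sqrt K\,i/M\big).$$
By (8), $q_r\le\Lambda_r+C_0(\sqrt Kh_t^*+K^{1/4})$. Lemma 4 therefore gives
$$
\begin{aligned}
p_t-N_t\le{}&C_0(\sqrt Kh_t^*+K^{1/4})+2a+(\Lambda_t-N_t)\\
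&+\max_{r\le t}\Big\{|\Lambda_r-\Lambda_t|+a\Big|\sum_{r<l<t}d_l\Big|-\beta(t-r)\Big\}.
\end{aligned}
$$
Here $a\le8K^{1/4}$. Lemma 1(a) gives $\|\Lambda_t-N_t\|_2\lesssim\sqrt K/(\lambda M)\le K^{1/4}$. By Lemmas 2(a) and 5, the maximum has $L^2$ norm $O(a^2/\beta)=O(K^{1/4})$.

The mirror argument bounds $Q_{k'}(t)-p_t$ in the same way, and Lemma 1(b) bounds $N_t-Q_{k'}(t)$. Consequently,
$$\mathrm{Av}(p_t-N_t)^2\lesssim K\,\mathrm{Err}+\sqrt K+(k-k')K/M^2.$$
Insert this into (7), and take
$$n=\big\lceil CT\big((MT)^{-1/2}+R_{\rm med}+R_{\rm samp}+R_{\rm tie}\big)\big\rceil .$$
Since $TR_{\rm samp}\ge\sqrt K$, the term $K\,\mathrm{Err}/n^2$ is absorbed when $C$ is large. Every remaining term is $O(n/T)$. This proves the upper bound in Theorem 1.

For majority vote, $s_t=\operatorname{sgn}(p_t-N_t)$, so we set $\psi_t=s_t$ and $d_t=0$. Apply Lemma 4 with $a=2$, $\alpha=\beta=1$ and $q_r=N_r$. Lemmas 2(a) and 5 give $\mathrm{Av}(p_t-N_t)^2\lesssim1$. Taking $n=\lceil4T((MT)^{-1/2}+R_{\rm med}+T^{-2/3})\rceil$ in (7) proves the upper bound in Theorem 3. ∎

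## C Proof for the Lower Bounds

Fix $\eta$ and $\gamma$. If $K=1$, then $\gamma$ is unused and we set it to zero. Let $\rho$ be three times the worst-case value of $\mathrm{Err}$, and put $\tau=\rho T$.

A problem of dimension at most two can be copied into $\lfloor D/2\rfloor\ge D/3$ separate coordinate blocks. So every admissible problem of dimension at most two with initial gap at most 1 satisfies
$$\sum_{t\le T}\mathbb E\|\nabla F(x_t)\|^2\le\tau.\tag{9}$$

We choose absolute constants in this order: $\kappa_0$ small, $A$ large, and $\kappa_1$ small. The claimed rates are $O(1)$, so we may then assume that $\rho$ is sufficiently small.

Let $H_\delta$ be the Huber function, defined by $H_\delta(0)=0$ and $H_\delta'(x)=\max\{-\delta,\min\{x,\delta\}\}$. For $\delta\le1$, we have $H_\delta(1/\delta+\delta/2)=1$.

### C.1 Constraints on the stepsizes

**Lemma 6.** We have $\tau\ge1$, $\gamma\lesssim\sqrt\rho$ and $\eta\ge1/(8\tau)$. If $\tau<K$, then also $\gamma\ge1/(2\tau)$.

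*Proof.* Run $H_1$ without noise from $x_1=3/2$. The gradient equals 1 for $t\le\min\{K,1+1/(2\gamma)\}$. By (9), this gives the first and last claims. In a sign round $|x_{t+1}-x_t|=\gamma$, so $h_t^2+h_{t+1}^2\ge\min\{\gamma/2,1\}^2$. Summing gives $\gamma\lesssim\sqrt\rho$.

Next let $\delta=\sqrt{2\rho}$, and run $H_\delta$ without noise from $1/\delta+\delta/2$. While the gradients equal $\delta$, induction shows that the common compensation satisfies $c_t\ge-\gamma$. Also $x_t=x_1-\eta\delta(t-1)+c_t$. If $\eta<1/(8\tau)$, then $x_t\ge x_1-1/(4\delta)-\gamma\ge\delta$ throughout. The sum in (9) would then equal $2\tau$, a contradiction. ∎

### C.2 Frequent synchronization: $\tau\ge\kappa_1K$

Here $\rho\gtrsim K/T$, and it remains to show $\rho\gtrsim(MT)^{-1/2}$. Run $H_1$ from 0 with unit noise.

In each epoch, let $p^\circ$ follow (2) with $h\equiv0$ and $p_1^\circ=0$, using the same walks and the same selected workers. The difference $s_t-s_t^\circ$ is either zero or $2\operatorname{sgn}(p_t-p_t^\circ)$. Thus
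$$|p_{t+1}-p_{t+1}^\circ|\le\max\{|p_t-p_t^\circ|,2a\}+|h_{t+1}|.$$
It follows that $|p_t-p_t^\circ|$ is at most $2a$ plus the sum of $|h_r|$ so far in the epoch.

Let $n=(\lceil\tau/K\rceil+1)K$. Then $n\asymp\tau$ and $n\le T/2$. In global time, put
$$Y_t=B_{t+n}-B_t+p_{t+n}^\circ-p_t^\circ .$$
The epochs strictly between those of $t$ and $t+n$ contribute a Gaussian of variance at least $n/(2M)$, independent of the rest of $Y_t$. Hence $|Y_t|\gtrsim\sqrt{n/M}$ with probability at least $3/4$.

On the other hand, (5) gives
$$|Y_t|\lesssim\frac{|x_t|+|x_{t+n}|+\gamma}\eta+\sum_{r=\max\{1,t-K\}}^{t+n}|h_r|.$$
Choose $t$ uniformly from $\{1,\dots,T-n\}$, and note that $x_t=h_t$ whenever $|h_t|<1$. By (9), Lemma 6 and Markov's inequality, the right side is $O(n\sqrt\rho)$ with probability at least $3/4$. Thus $\rho n\gtrsim1/M$, which gives $\rho\gtrsim(MT)^{-1/2}$.

### C.3 Rare synchronization with large steps: $\tau<\kappa_1K$ and $\gamma^2\ge\kappa_0/T$

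In this subsection and the next, put
$$\varepsilon=A\sqrt\rho,\qquad b=\varepsilon\tau,\qquad\omega=\gamma/\varepsilon .$$
Implicit constants are independent of $A$ unless marked with a subscript. For large $A$, Lemma 6 gives
$$\frac1{2b}\le\omega\le\frac12,\qquad\frac\varepsilon\eta\le8b,\qquad b^2=\frac{A^2\tau^3}T.\tag{10}$$

Run $H_\varepsilon$ from 0 with unit noise, and call round $t$ *far* if $|x_t|>\varepsilon$. By (9), some complete epoch has at most $2K/A^2$ far rounds in expectation. We work in that epoch. We first show that $p_t$ must usually be close to all the central walks, since otherwise the iterate would escape.

Fix a smooth nondecreasing function $\varphi:\mathbb R\to[0,\Phi]$ that is constant on each side of $[-4,4]$ and has $\varphi''\ge1$ on $[-2,2]$. Put $n=\lceil8\Phi/\omega^2\rceil$. Then $n\lesssim\min\{b^2,A^2\tau\}$. For small $\kappa_1$, both $n$ and $\lceil\tau\rceil$ are at most $K/8$.

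Let $j=\lfloor\kappa_2M/b\rfloor\le J$, where $\kappa_2$ is small in terms of $\varphi$. By (2) and (10),
$$p_r<Q_{k+j}(r)\quad\Longrightarrow\quad\psi_r\le2j/M\le4\kappa_2\omega.\tag{11}$$

Let $\mathcal G_r$ be generated by all the gradient noise, including future noise, and by the worker selections before round $r$. With $v=x_r/\varepsilon$, the conditional mean of $\varphi(x_{r+1}/\varepsilon)-\varphi(v)$ given $\mathcal G_r$ is
$$\tfrac12[\varphi(v+\omega)+\varphi(v-\omega)-2\varphi(v)]-\tfrac12\psi_r[\varphi(v+\omega)-\varphi(v-\omega)].\tag{12}$$

For $t\le3K/4$, define the $\mathcal G_t$-measurable event
$$E_t=\Big\{|x_t|\le\varepsilon,\quad p_t+\varepsilon n+48b<\min_{t\le r\le t+n}Q_{k+j}(r)\Big\}.$$
Suppose $E_t$ holds and $t\le r<t+n$. If $|x_r|\le5\varepsilon$, then (1) and (10) give $p_r\le p_t+\varepsilon n+48b$, so (11) applies. If $|x_r|>5\varepsilon$, then (12) is zero. In both cases, (12) is at least
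$$\omega^2/4-C\omega^2\mathbf 1_{\{r\text{ far}\}}.$$
Sum over $r$. Since $n\omega^2/4\ge2\Phi$ and $\varphi$ can increase by at most $\Phi$,
$$\mathbb P(E_t)\lesssim\frac1n\sum_{r=t}^{t+n-1}\mathbb P(r\text{ far}).$$

Now choose $t$ uniformly among the integers in $[K/4,K/2]$, independently of the run. Each of the events $E_t$ and $\{t\text{ far}\}$ has probability $O(A^{-2})$. By Lemma 2(a), so does the event that $Q_{k+j}$ moves by more than $Ab$ during $[t,t+n]$. Since $\varepsilon n\lesssim A^2b$, these bounds and their mirror images show that, with probability $1-O(A^{-2})$,
$$|x_t|\le\varepsilon,\qquad Q_{k+j}(t)-CA^2b\le p_t\le Q_{k'-j}(t)+CA^2b.\tag{13}$$
The same holds at $t'=t+\lceil\tau\rceil$. We draw three conclusions.

**Motion of the median.** When (13) holds at both times, (1) gives $|p_{t'}-p_t|\le18b$. Hence $|N_{t'}-N_t|\lesssim A^2b$ with probability greater than $1/2$. Lemma 2(c) and (10) imply
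$$V(\tau)\lesssim_A\tau^3/T.$$
This gives $\rho\gtrsim_AR_{\rm med}$. Since $V(\tau)\ge\tau/M$, it also gives $\rho\gtrsim_A(MT)^{-1/2}$.

**Ties.** Under (13), at least $j+k-k'$ other walks lie within $O(A^2b)$ of $N_t$. Lemma 1(c) implies
$$j+k-k'\lesssim_AMb/\sqrt K.\tag{14}$$
For even $M$, we obtain $b\gtrsim_A\sqrt K/M$. By (10), $\rho\gtrsim_AR_{\rm tie}$.

**Sampling.** If $M<K^{1/4}$, then $M^{12}\le KT^2$, and so $R_{\rm samp}\le R_{\rm med}$. Suppose $M\ge K^{1/4}$. If $j=0$, then $b>\kappa_2M\ge\kappa_2K^{1/4}$. If $j\ge1$, then $j\gtrsim M/b$, and (14) gives $b^2\gtrsim_A\sqrt K$. In every case $\rho\gtrsim_AR_{\rm samp}$.

### C.4 Rare synchronization with small steps: $\tau<\kappa_1K$ and $\gamma^2<\kappa_0/T$

Implicit constants here are also independent of $\kappa_0$. Lemma 6 gives $\tau\ge\sqrt T$. So $\rho\ge T^{-1/2}$, which dominates $(MT)^{-1/2}$, $R_{\rm med}$ and $R_{\rm samp}$. It remains to prove $\rho\gtrsim R_{\rm tie}$ for even $M$. We do this with a winding valley that forces $p_t$ to cross the gap between the two middle walks.

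**An upper bound on $\eta$.** We claim that
$$\eta\lesssim\gamma^2\tau.\tag{15}$$
Let $n_0=\lceil200\tau\rceil<K$, and suppose that $n_0\gamma^2/\eta\le1/8$. Since $\rho$ is small, we also have $n_0\gamma^2/2\le1/8$.

Run $H_1$ without noise from $3/2$, so that $s_t=\operatorname{sgn}p_t$. By (2) and smoothness,
$$|p_{t+1}|\ge|p_t|-a+s_th_{t+1},\qquad F(x_{t+1})\ge F(x_t)-\gamma s_th_{t+1}-\gamma^2/2.$$
Thus $F(x_t)+\gamma|p_t|$ loses at most $\gamma^2/\eta+\gamma^2/2$ per round, and it stays at least $3/4$ for $t\le n_0$.

Whenever $|x_t|\le1/2$, we therefore have $\gamma|p_t|\ge5/8>\gamma(1+a)$, which forces $s_t=s_{t-1}$. Each visit to $[-1/2,1/2]$ is then a straight passage in steps of size $\gamma\le1/8$. Consequently, at least $n_0/9$ of the first $n_0$ iterates have $|x_t|\ge1/4$. The sum in (9) is at least $n_0/144>\tau$, a contradiction. This proves (15).

**The instance.** Put $\delta=(\eta T)^{-1/2}\le\sqrt{8\rho}$ and $\theta=\delta/(8\varepsilon^2)$. Define
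$$F(x,y)=\tfrac14\big[H_\delta(y)+H_\varepsilon(x-4\varepsilon\sin\theta y)\big].$$
Start at $y_1=1/\delta+\delta/2$ and $x_1=4\varepsilon\sin\theta y_1$. Use unit noise in $x$ and no noise in $y$. Since $4\varepsilon\theta\le1$, the gradient has Lipschitz constant at most $\frac14(1+2+\frac14)<1$. Its entries are bounded by 1, and the initial gap is $1/4$. So (9) applies.

While $y\ge\delta$, we have $\partial_yF\in[\delta/8,3\delta/8]$. By (15), $\eta\delta=\sqrt{\eta/T}\lesssim\gamma\sqrt\rho$, so $\eta\delta\le\gamma$. Induction then keeps the $y$-compensation in $[-\gamma,\gamma]$. Hence
$$\Big|y_t-y_1+\eta\sum_{r<t}\partial_yF(x_r,y_r)\Big|\le\gamma .$$
The total displacement is at most $3/(8\delta)+\gamma$, so $y_t\ge\delta$ throughout.

It follows that the phase $\theta y_t$ stays within $\theta\gamma=O(A^{-2})$ of a sequence that decreases in every round by between $\zeta$ and $3\zeta$, where
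$$\zeta=\frac{\theta\eta\delta}8=\frac1{64A^2\tau}.$$

**Forced reversals.** Call round $t$ *far* if $|x_t-4\varepsilon\sin\theta y_t|>\varepsilon$. In such a round $|\partial_xF|=\varepsilon/4$. By (9), the expected number of far rounds is at most $16T/A^2$.

Let $n=\lceil20/\zeta\rceil$, which is at most $K/8$. By averaging, some complete epoch contains a deterministic window $[t,t+n]\subseteq[K/4,K]$ with $O(n/A^2)$ far rounds in expectation.

The phase decreases by more than $6\pi$ in this window. So the window contains three successive stretches, each of length $\gtrsim n$, on which $\sin\theta y_r$ is respectively at least $3/4$, at most $-3/4$, and at least $3/4$. With probability $1-O(A^{-2})$, each stretch contains a round that is not far. The coordinate $x$ then crosses $[-2\varepsilon,2\varepsilon]$ in both directions. Since $\gamma\le\varepsilon$, both crossings can be chosen to stay within $[-3\varepsilon,3\varepsilon]$.

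From now on $p$, $\psi$, $d$ and $Q$ refer to the $x$-coordinate. Doob's inequality gives
$$\mathbb P\Big(\max_{t\le r<t+n}\gamma\Big|\sum_{l=t}^rd_l\Big|\ge2\varepsilon\Big)\le\frac{\gamma^2n}{4\varepsilon^2}\lesssim\kappa_0 .$$
Outside this event, the martingale part changes by less than $4\varepsilon$ over each crossing. So there are rounds $r,r'$ in the window with $|x_r|,|x_{r'}|\le3\varepsilon$ and $\psi_r>0>\psi_{r'}$. By (2), $p_r\ge Q_k(r)$ and $p_{r'}<Q_{k'}(r')$. Then (1) and (10) give
$$Q_k(r)-Q_{k'}(r')\le\varepsilon n+48b\lesssim A^2b.$$

By Lemma 2(a), with probability $1-O(A^{-2})$ both order statistics move by at most $A\sqrt n$ in the window. Since $\tau\ge\sqrt T$, we have $b^2\ge\tau$, and so $A\sqrt n\lesssim A^2b$. For small $\kappa_0$ and large $A$, we conclude that
$$Q_k(t)-Q_{k'}(t)\lesssim A^2b$$
with probability at least $1/2$. Lemma 1(c) gives $b\gtrsim_A\sqrt K/M$, and (10) gives $\rho\gtrsim_AR_{\rm tie}$.

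Subsections C.2–C.4 cover all stepsizes, and $A$ is an absolute constant. This completes the proof of Theorem 1. ∎

### C.5 Majority vote (Theorem 3)

Lemma 6 uses noiseless problems, on which the two aggregation rules agree. Subsection C.2 uses only that the aggregate is a nondecreasing function of $p_t$ determined by the randomness of the current epoch. Both therefore apply to majority vote.

Suppose $\tau<\kappa_1K$. Lemma 6 gives $1/(2\tau)\le\gamma\lesssim\sqrt\rho$, so $\rho\gtrsim T^{-2/3}$. If $\gamma^2<\kappa_0/T$, it also gives $\rho\ge T^{-1/2}$, which suffices.

Otherwise, repeat C.3 with $j=0$ and $\psi_r=s_r$. Formula (12) still holds, and (11) holds because $p_r<N_r$ implies $s_r=-1$. We obtain (13), and the argument on the motion of the median gives $\rho\gtrsim R_{\rm med}+(MT)^{-1/2}$. ∎
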